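# A Sharp Threshold for Stagewise Learning of Dynamic Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction learns an optimal dynamic treatment regime (DTR) by solving $T$ single-stage problems one after another. Stage-aware learning solves them simultaneously, but recovers the optimal regime only under a dominance condition. We determine how much sequential fitting is needed without such a condition. A round consists of any number of regressions or weighted classifications, fitted at all stages in parallel, with responses built from a patient's trajectory and the earlier fits along it. With $m$ treatments and outcomes in $[0,1]$, the minimax regret has a sharp threshold at $T/\log_m T$ rounds. After $cT/\log_mT$ rounds it equals $\exp\{-T^{1-1/c+o(1)}\}$, which tends to one for $c<1$ and to zero for $c>1$. Thus no choice of stage weights, surrogates or pseudo-outcomes reduces DTR learning to a few rounds, and yet backward induction uses more rounds than necessary by a logarithmic factor. The threshold is attained by a new method, envelope learning, which fits two regressions per stage in each round. It needs no Markov or margin assumption and tolerates polynomially small fitting errors.

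## 1. Introduction

A dynamic treatment regime assigns each treatment in a sequence according to the patient's history (Robins, 1986; Murphy, 2003). In chronic disease and intensive care the number of decisions $T$ can be large. Each decision must then account for its effect on the choices and information available much later.

Existing methods handle this dependence in two ways. Sequential methods include Q-learning (Nahum-Shani et al., 2012), backward outcome weighted learning (Zhao et al., 2015) and C-learning (Zhang and Zhang, 2018). They use standard single-stage learners, but each fit waits for the fit at the following stage, so the final regime rests on $T$ nested estimates. Simultaneous methods optimize one criterion that couples all the decision rules (Zhao et al., 2015; Laha et al., 2024). They avoid the nesting, but give up the reduction to single-stage problems.

Ye, Zhou, Zhu and Qu (2023) proposed a way to have both advantages. Their stage-aware learning (SAL) and stage weighted learning (SWL) replace the product of matching indicators in inverse probability weighting by a sum. DTR learning then becomes a multi-label classification problem whose stages can be fitted separately and simultaneously. They show that the resulting regime is optimal under a condition called optimal treatment dominance. It is natural to ask whether this condition can be removed by better weights, by transformed outcomes, or by repeating the fit a modest number of times.

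In this paper, we answer that question for all such methods at once. We count the *rounds* of simultaneous single-stage fitting, or equivalently the nesting depth of the conditional expectations involved. For a fixed number $m$ of treatments and any fixed $\epsilon\in(0,1)$, the number of rounds necessary and sufficient to guarantee regret at most $\epsilon$ is
$$
(1+o(1))\,\frac{T}{\log_m T}.
$$

The result has three parts. First, we prove an unconditional lower bound. Below the threshold, every procedure almost always fails in some randomized trial where the optimal regime always succeeds. This holds even when all regressions are exact.

Second, we construct a method that attains the threshold, including its leading constant. To our knowledge, it is the first to reach vanishing regret in general $T$-stage problems with nesting depth $o(T)$, independently of the size of the covariate space.

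Third, we quantify the tradeoff between rounds and regret on both sides of the threshold. Both bounds have versions for inexact fits. They concern the depth of fitting, and do not assert a reduction in sample size.

Section 2 defines the procedures and reviews related work. Section 3 develops envelope learning. Section 4 states the theorems, Section 5 summarizes the algorithm, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Background

### 2.1 Notation and Preliminary

A trajectory is $(X_1,A_1,\ldots,X_T,A_T,R)$. The covariates $X_t$ lie in $\mathbb R^d$, and the treatments $A_t$ lie in a set $\mathcal A$ of size $m\ge2$. Write $H_t=(X_1,A_1,\ldots,X_t)$ for the history at stage $t$, and $H_{T+1}$ for the whole trajectory. Logarithms without a subscript are natural.

**Assumption 1.** The stable unit treatment value assumption and sequential ignorability hold.

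**Assumption 2.** The propensities $\pi_t(a\mid H_t)$ are known and at least $c_0$, for a fixed $c_0\in(0,1/m]$.

**Assumption 3.** The total reward satisfies $0\le R\le1$.

A *model* specifies the law of $X_1$, the transition kernels and the propensities. For a bounded function $f$ on histories, let
$$
Pf(h_t,a)=\mathbb E\{f(H_{t+1})\mid H_t=h_t,\ A_t=a\}.
$$
The optimal value function satisfies $V^*(H_{T+1})=R$ and $V^*(h_t)=\max_aPV^*(h_t,a)$. A regime $\sigma$ assigns treatment $a$ with probability $\sigma(a\mid h_t)$. Its regret is $\mathbb E V^*(H_1)-\mathbb E^\sigma R$.

### 2.2 Stagewise Procedures

The SWL criterion for decision rules $d_1,\ldots,d_T$ is
$$
\sum_{t=1}^T\omega_t\,\mathbb E\big[Y\,\mathbb I\{A_t=d_t(H_t)\}\big],
\qquad Y=\frac{R}{\prod_{s=1}^T\pi_s(A_s\mid H_s)},
$$
and SAL is the case $\omega_t=1/T$. Over unrestricted rules, it is maximized by
$$
d_t(h_t)\in\arg\max_a\ \pi_t(a\mid h_t)\,\mathbb E(Y\mid H_t=h_t,A_t=a).
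$$
Likewise, every weighted classification criterion $\mathbb E\{Y\psi(A_t,f(H_t))\}$ can be optimized pointwise from the regression of $Y$ on $(H_t,A_t)$. We therefore take this regression as the basic operation.

A *pseudo-outcome* is a bounded function $Y$ of the trajectory. Its *fits* are the mean $\mathbb EY$ and the $T$ functions $\mathbb E(Y\mid H_t=h_t,A_t=a)$. The fits *available at* $H_t$ are the means, together with the values of the fitted functions at $(H_s,a)$ for $s\le t$ and $a\in\mathcal A$.

**Definition 1.** An *$r$-round stagewise procedure* obtains, in each of $r$ rounds, the fits of finitely many pseudo-outcomes. Each pseudo-outcome is a prescribed bounded measurable function of the trajectory, the propensities along it, and the fits from earlier rounds available along it. The output is a regime. Its treatment probabilities at $H_t$ are a prescribed measurable function of $H_t$, the propensities up to stage $t$, and the fits available at $H_t$.

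Fits are *$\zeta$-accurate* if each is within $\zeta$ of its target in supremum norm. For exact fits, define the minimax regret
$$
\mathcal R(T,r)=\inf_{r\text{-round procedures}}\ \sup_{\text{models}}\ \text{regret}.
$$

At the population level, SAL and SWL with fixed weights use one round. Q-learning and backward outcome weighted learning use $T$, so $\mathcal R(T,T)=0$. Each step of policy iteration or policy mirror descent uses one round, since a regime can be evaluated at all stages by inverse probability weighting.

The definition does not treat joint optimization over an infinite class of regimes as a single step. It also excludes evaluating fitted functions along simulated trajectories of other patients.

### 2.3 The Cost of Separating Stages and Related Works

A two-stage example with two treatments shows what one round can miss. The baseline covariate identifies a correct first treatment. A patient who receives it develops a biomarker, equally likely to take either value, that identifies the one successful second treatment. For any other patient, both second treatments succeed with probability $1/2$. The optimal value is one, but every fixed pair of treatments succeeds with probability $1/2$. The first-stage SAL criterion is therefore flat. The benefit of the first treatment becomes visible only after the second rule has been learned.

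Examples of this kind, which change only the time at which information arrives, are classical in the theory of adapted distributions. Hoover and Keisler (1984) classify functionals of a process by their nesting depth, and Bartl et al. (2021) show that low-depth functionals need not determine optimal stopping values. For approximation, however, Chen and Goldberg (2018) prove that depth $k$ gives the value of a bounded stopping problem to within $1/(k+1)$, whatever the horizon. Our lower bound shows that this has no analogue for treatment regimes.

For general control problems, the guarantees known to us are at least linear in $T$. Backward induction and policy iteration are exact after $T$ steps. The dual iteration of Chen et al. (2020) is exact after $T+1$ steps. The policy optimization method of Ding et al. (2024) has an iteration bound proportional to the horizon. In discounted problems, Johnson et al. (2023) show that policy mirror descent cannot improve on the dimension-free rate of policy iteration. Laidlaw et al. (2023) study favorable problems in which a few improvements of the uniformly random policy suffice. Earlier obstacles to parallel planning rest on complexity assumptions (Papadimitriou and Tsitsiklis, 1987; Liu et al., 2025).

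Our method borrows three ideas. Successive improvement of upper bounds on the value comes from Chen and Glasserman (2007) and Chen et al. (2020). Bounding a value by an exponential moment is familiar from control as inference (Levine, 2018). The multiplicative change of treatment weights resembles that of Dayan and Hinton (1997). The new ingredient is a comparison of upper and lower bounds showing that each round does the work of about $\log_mT$ backward steps.

## 3. Methodology

Envelope learning maintains an upper bound on $V^*$ and extracts from it a lower bound that an explicit regime attains. It has two tuning parameters, $\eta\in(0,1)$ and $B>1$. Put
$$
\alpha=1-\frac1B,\qquad C=3Be^B,\qquad D=C+\frac{\log m}{\eta},\qquad \theta=1-\frac{B-1}{D}. \tag{1}
$$
For $j\ge0$ and $1\le t\le T+1$, define the temperatures
$$
\lambda_{j,t}=\theta^{\,j-1}(1-\eta)^{t-T-1}/D.
$$
They decrease by the factor $1-\eta$ from one stage to the next, and by the factor $\theta$ from one round to the next. We write $\lambda_j$ when the stage is clear.

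### 3.1 The Upper Envelope

After $j$ rounds the method holds functions $\Psi_j(h_t)$ and $U_j(h_t,a)$. With exact fits, these bound $V^*$ and $PV^*$ from above. For $t\le T$, start with
$$
\Psi_0(h_t)=(1-\eta)^{t-T-1},\qquad U_0(h_t,a)=(1-\eta)^{t-T}. \tag{2}
$$
Set $\Psi_j(H_{T+1})=R$ for every $j$. Define the treatment weights
$$
p_j(h_t,a)=\exp\left\{\frac{U_j(h_t,a)-\Psi_j(h_t)}{\lambda_{j,t}}\right\}. \tag{3}
$$
We will show that they sum to at most one. A small sum indicates that $\Psi_j$ exceeds the bound for every treatment, and can be lowered.

Round $j+1$ uses the pseudo-outcomes $Y_{j,T}=1$ and
$$
Y_{j,t}=\eta+(1-\eta)\,\frac{p_j(H_{t+1},A_{t+1})}{\pi_{t+1}(A_{t+1}\mid H_{t+1})}\,Y_{j,t+1},\qquad t<T. \tag{4}
$$
These are partial-matching scores: they reward agreement with $p_j$ over future windows of geometrically distributed length. Computing them requires no new fits.

At all stages simultaneously, fit two regressions on $(H_t,A_t)$:

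- Regress $Y_{j,t}$, clip the fit to $[\eta,1]$, and call it $g_j$.
- Regress $\Psi_j(H_{t+1})$, take the minimum of the fit and $U_j$, and call it $W_j$.

Then update
$$
\begin{aligned}
q_j(h_t)&=\sum_a p_j(h_t,a)\,g_j(h_t,a),\\
\Psi_{j+1}&=\Psi_j+\alpha\lambda_j\log q_j,\qquad
U_{j+1}=W_j+\alpha\lambda_j\log g_j,
\end{aligned} \tag{5}
$$
with the convention $q_j(H_{T+1})=1$.

### 3.2 The Lower Envelope and the Regime

After $r\ge2$ rounds, define
$$
L_j=\Psi_j-\lambda_j\,(D+B-Cq_{j+1})\quad(0\le j\le r-2),\qquad L=\max(0,L_0,\ldots,L_{r-2}). \tag{6}
$$
At history $h_t$, let $j^*$ be the smallest index maximizing $L_j(h_t)$. The learned regime is
$$
\hat\sigma(a\mid h_t)=\frac{p_{j^*+1}(h_t,a)}{\sum_{a'}p_{j^*+1}(h_t,a')}. \tag{7}
$$

**Remark 1.** The method makes progress in one of two ways at each history. If $q_j\le e^{-B}$, the upper envelope falls by at least $B-1$ temperature units. Otherwise, the current weights certify an improved lower envelope. Choosing among $m$ treatments costs at most $\log m$ temperature units per stage, so a round advances about $B/\log m$ stages. The analysis permits $e^B$ to be nearly as large as $T$, which explains the threshold.

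## 4. Theoretical Results

We first bound the regret of every stagewise procedure from below, and then bound the regret of envelope learning from above. The two bounds together give the threshold. Assumptions 1–3 hold throughout.

### 4.1 Lower bound for all stagewise procedures

**Theorem 1.** *Let $0\le r<T$, $k=\lfloor T/(r+1)\rfloor$ and $\Delta=(1-m^{-k})^{r+1}$.*

*(a) For every $r$-round procedure with exact fits, there is a model in which the optimal value is one and the regret is at least $\Delta$. The model has equal randomization, a binary outcome and finitely many possible trajectories.*

*(b) Let $0<\zeta\le1\le M$, $J\ge1$ and $0<\delta<1$, and put*
$$
N=\big\lceil256\,m\,T^6(M/\zeta)^4(J/\delta)^{1/T}\big\rceil .
$$
*There is a fixed family of at most $(Nm^{2T})^{4T^2}$ models, with equal randomization, binary outcomes and independent covariates uniform on $\{1,\ldots,N\}$, with the following property. Every possibly randomized $r$-round procedure using at most $J$ pseudo-outcomes, each bounded by $M$ in absolute value, has expected regret at least $\Delta-\delta$ for some member of the family and some $\zeta$-accurate fits.*

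Part (a) shows that exact Fisher consistency over all models requires $T$ rounds. It also shows that every one-round method has worst-case regret at least $1-2m^{-\lfloor T/2\rfloor}$. Some condition such as optimal treatment dominance is therefore unavoidable for SAL, SWL and all their one-round modifications.

Part (b) is a lower bound in the style of statistical queries (Kearns, 1998). The procedure may know the family and the covariate distribution. Even when $J$, $M$ and $1/\zeta$ are exponential in $T$, a member of the family is identified by polynomially many bits.

### 4.2 Performance bound for envelope learning

**Theorem 2.** *Let $r\ge2$, $\eta\in(0,1)$ and $B>1$. In every model, $r$ rounds of envelope learning with $\zeta$-accurate fits produce a regime with regret at most*
$$
(1-\eta)^{-T}\big\{\theta^{\,r-1}+6rT\zeta\big\}.
$$
*The same bound holds conditionally on every baseline history. With exact fits,*
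$$
L(h_1)\le\mathbb E^{\hat\sigma}(R\mid H_1=h_1)\le V^*(h_1)\le\Psi_r(h_1)\le L(h_1)+(1-\eta)^{-T}\theta^{\,r-1}.
$$

The bound does not involve the covariate dimension or the gaps between treatments. With exact fits, the two envelopes also certify how far the learned regime is from optimal for each patient.

### 4.3 The sharp threshold

**Theorem 3.** *For $2\le r<T$, put $\kappa=T\log m/(r-1)$. Then*
$$
\frac{(r-1)\,m^{-T/(r-1)}}{164\,(\kappa+4)^2}\ \le\ \log\frac1{\mathcal R(T,r)}\ \le\ 2m\,(r+1)\,m^{-T/(r+1)}. \tag{8}
$$
*For fixed $m$, the following hold as $T\to\infty$.*

*(a) If $r=\lceil cT/\log_mT\rceil$ with $c>0$ fixed, then*
$$
\mathcal R(T,r)=\exp\{-T^{1-1/c+o(1)}\}.
$$

*(b) For every fixed $\epsilon\in(0,1)$,*
$$
\min\{r:\mathcal R(T,r)\le\epsilon\}=\frac{T}{\log_mT}\left\{1+O\!\left(\frac{\log\log T}{\log T}\right)\right\}.
$$

*(c) Fix $c>1$ and put $\gamma=2c/(c-1)$. For large $T$, suitably tuned envelope learning with $\lceil cT/\log_mT\rceil$ rounds and $T^{-\gamma-2}$-accurate fits has regret at most $1/T$.*

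To first order, guaranteeing regret $0.99$ thus takes as many rounds as guaranteeing regret $1/T$. Inequality (8) also shows that any fixed fraction of the $T$ backward rounds already gives regret exponentially small in $T$.

## 5. Implementation and Algorithm

The algorithm below uses the tuning that gives (8).

**Algorithm 1 (Envelope Learning).**

1. Given $2\le r<T$, set $B=4+T\log m/(r-1)$ and $\eta=\log m/\{3(B-1)Be^B\}$. Compute (1) and initialize by (2).
2. For $j=0,\ldots,r-1$:
   - Compute the weights (3) and pseudo-outcomes (4) along each trajectory.
   - Fit $g_j$ and $W_j$ at all stages in parallel.
   - Apply the updates (5).
3. Compute (6) and return the regime (7).

The output is randomized. With exact fits, one further round gives a deterministic regime with the same guarantee: fit $PL$ and choose a treatment maximizing it. Lemma 8 in the Appendix shows that $\max_aPL\ge L$, which is all the proof requires of the regime.

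In a Markov model with a terminal reward and exact fits, every function in the algorithm depends on the history only through the stage and current state. A round then consists of one linear policy evaluation and one conditional expectation. Hence $(1+o(1))T/\log_mT$ policy evaluations suffice for vanishing regret, regardless of the number of states.

The saving is in sequential depth. Each round fits up to $2T$ regressions, so the total number of fits is larger than for backward induction. We have not optimized the constants for short horizons.

## 6. Discussion

We have determined how far a multi-stage treatment problem can be reduced to simultaneous single-stage problems. Without structural assumptions, the reduction requires $(1+o(1))T/\log_mT$ rounds, and this many suffice. The one-round approach of Ye et al. (2023) and the $T$-round backward approach are the two ends of a tradeoff whose transition is abrupt.

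Three questions remain. First, the two sides of (8) differ by a factor of order $\log^2T$ near the threshold, so the exact second-order term is unknown. Second, our lower bound uses many decisions that can each change the outcome greatly. A sharp theory in terms of stage importance scores would describe problems with many small effects. Third, the pseudo-outcomes (4) contain products of inverse propensities, and fitting them accurately can require a very large sample. The joint tradeoff between rounds and sample size is open.

## Appendix A. Theoretical Proof

### A.1 Proof of Theorem 1: Lower bound

We first analyze a reference model in which each round uncovers at most one block of stages. We then transfer the analysis to models with fully observed covariates.

#### A.1.1 The reference model

For $1\le b\le r+1$, let block $b$ consist of stages $(b-1)k+1,\ldots,bk$. The remaining stages, if any, form block $r+2$. Take the following variables to be mutually independent:

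- covariates $X_t$, uniform on $[0,1]$ for part (a) and on $\{1,\ldots,N\}$ for part (b);
- treatments $A_t$, uniform on $\mathcal A$;
- symbols $Z_t=(Z_t^+,Z_t^-)$ for $t\le T+1$, uniform on $\mathcal Z=\mathcal A^k\times\mathcal A^k$.

Block $b\le r+1$ has an *early word* $E_b=Z^+_{(b-1)k+1}$ and a *late word* $F_b=Z^-_{bk+1}$. Write $\mathbf A_b$ for its $k$ treatments. Set $S_1=1$ and
$$
S_{b+1}=\begin{cases}\mathbb I(\mathbf A_b=E_b),&S_b=1,\\ \mathbb I(\mathbf A_b=F_b),&S_b=0,\end{cases}
\qquad R=S_{r+2}. \tag{9}
$$
A regime that sees $Z_t$ at stage $t$ obtains $R=1$ by following the early words.

Let $\bar H_t=(X_1,Z_1,A_1,\ldots,X_t,Z_t)$. In the *reference run* of a procedure, its prescribed functions are applied to the covariates, treatments, reward and earlier fits as usual. However, each stage-$t$ fit is computed by conditioning on $(\bar H_t,A_t)$. These conditional means are defined everywhere by integrating out the later variables. The output is a regime $\bar\sigma$ on augmented histories.

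**Lemma 4.** *In the reference model, $\bar\sigma$ has value at most $1-\Delta$.*

**Proof.** Put $\Theta_b=(S_b,E_b)$ for $b\le r+1$, and $\Theta_{r+2}=R$. The variable $\Theta_b$ is determined by the augmented history at the start of block $b$. We claim that, for $j\le r$, a round-$j$ fit at a stage in block $c$ depends on the symbols only through
$$
\{\Theta_i:\ r+2-j\le i\le c\}.
$$

Assume the claim for earlier rounds, and put $b=r+2-j$. Every round-$j$ pseudo-outcome $Y$ is then a function of the covariates, the treatments and $\Theta_{b+1},\ldots,\Theta_{r+2}$. Fix a stage $t$ in block $c$. Condition on $\bar H_t$ and on all covariates and treatments.

If $c\ge b$, each $\Theta_i$ with $i>c$ is a function of $\Theta_c$, the treatments, and symbols drawn after stage $t$. The conditional mean of $Y$ therefore depends on the symbols only through $\Theta_b,\ldots,\Theta_c$.

If $c<b$, neither $E_b$ nor $F_b$ has been drawn. This pair is independent of $S_b$ and the conditioning variables jointly. The word used in (9) for block $b$ is thus conditionally uniform and independent of the words of later blocks. These words and the treatments determine $\Theta_{b+1},\ldots,\Theta_{r+2}$. The conditional mean of $Y$ therefore does not depend on the symbols at all.

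Averaging over future covariates and treatments proves the claim.

Since $r+2-j\ge2$, no fit in block 1 depends on the symbols. Under $\bar\sigma$, the vector $\mathbf A_1$ is consequently independent of $E_1$, and $S_2=0$ with probability $1-m^{-k}$. Under any regime, $F_b$ is independent of everything up to the end of block $b$. A zero status therefore persists through each later block with probability $1-m^{-k}$. Hence $R=0$ with probability at least $\Delta$. ∎

#### A.1.2 Transfer to observed covariates

Call $u=(\bar h_t,a_t)$ a *node* of depth $t$, and let the empty sequence be the node of depth zero. For a bounded function $Y$ of the augmented trajectory, write $\mu^Y(u)$ for its reference conditional mean given $u$. Write $\mu^Y(u,x,z)$ when the next covariate and symbol are also given.

Now change the law of the next pair $(X,Z)$ at each node of depth less than $T$, so that each $Z_t$ with $t\le T$ becomes a function of the observed history $H_t$. Keep the uniform treatments, the independent symbol $Z_{T+1}$ and the outcome (9). This gives a model in the sense of Section 2.1, with optimal value one. Suppose that at every reachable node of depth less than $T$,
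$$
\big|\mathbb E_{\rm new}\{\mu^Y(u,X,Z)\mid u\}-\mu^Y(u)\big|\le\varepsilon. \tag{10}
$$
The new and reference conditional means agree at depth $T$. By backward induction, they differ by at most $T\varepsilon$ at every reachable node.

Suppose (10) holds for all pseudo-outcomes of the reference run. Induction on the rounds then shows that this run is a valid run in the new model, with $T\varepsilon$-accurate fits. When $\varepsilon=0$, it coincides with the exact run at all reachable histories.

#### A.1.3 Exact fits

We use Richter's theorem (Richter, 1957): given finitely many integrable functions on a probability space, there is a finitely supported probability measure that gives them the same integrals. By restricting the space, its atoms can be placed outside any prescribed null set.

Let $\mathcal Y$ consist of the finitely many pseudo-outcomes of the reference run, together with
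$$
Y^\dagger=m^T R\prod_{t=1}^T\bar\sigma(A_t\mid\bar H_t).
$$
The mean of $Y^\dagger$ is the value of $\bar\sigma$.

Construct the new model forward in time. At a reachable node $u$, and for each $z\in\mathcal Z$ in turn, choose a finitely supported probability $\nu_{u,z}$ on $[0,1]$ such that
$$
\int\mu^Y(u,x,z)\,\nu_{u,z}(dx)=\int_0^1\mu^Y(u,x,z)\,dx\qquad\text{for all }Y\in\mathcal Y.
$$
Choose its support disjoint from those already chosen at $u$. Draw $Z$ uniformly, and then draw $X$ from $\nu_{u,Z}$.

The disjoint supports make the symbols recoverable from the observed history, and (10) holds with $\varepsilon=0$. The procedure therefore outputs $\bar\sigma$. Its value is unchanged because $Y^\dagger\in\mathcal Y$. Lemma 4 proves part (a).

#### A.1.4 Inexact fits

Let $\tau_1,\ldots,\tau_T$ be independent random maps from $\{1,\ldots,N\}$ to $\mathcal Z$. Require the values of each map at any $4T$ distinct points to be independent and uniform. This imposes $\binom N{4T}|\mathcal Z|^{4T}$ linear constraints on its law, and a uniformly random map satisfies them. By Carathéodory's theorem, as in Koller and Megiddo (1994), we may take the law to be supported on at most $(N|\mathcal Z|)^{4T}$ maps.

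For each $\tau=(\tau_t)$, keep the independent uniform covariates and set $Z_t=\tau_t(X_t)$. Since $|\mathcal Z|\le m^{2T}$, this family has the stated size. Neither the family nor the law of $\tau$ depends on the procedure.

Fix the procedure's random seed, which fixes its reference run. For independent $\xi_1,\ldots,\xi_N\in[-M,M]$, symmetrization and Khintchine's inequality give
$$
\mathbb E\Big|\frac1N\sum_{x}(\xi_x-\mathbb E\xi_x)\Big|^{4T}\le\left(\frac{16TM^2}{N}\right)^{2T}.
$$
This moment is the same under $4T$-wise independence.

Condition on $\tau_1,\ldots,\tau_{t-1}$, and apply the bound to $\xi_x=\mu^Y(u,x,\tau_t(x))$ at each reachable node of depth $t-1$. There are at most $(mN)^T$ such nodes over all stages. By Markov's inequality and a union bound, (10) holds with $\varepsilon=\zeta/T$ for all nodes and pseudo-outcomes, except with probability at most
$$
J(mN)^T\left(\frac{16T^3M^2}{N\zeta^2}\right)^{2T}
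=J\left(\frac{256\,mT^6M^4}{N\zeta^4}\right)^T\le\delta.
$$
Outside this exceptional event, supply the reference fits, which are $\zeta$-accurate. On it, supply exact fits.

For any fixed covariate sequence, the variables $\tau_t(x_t)$ are independent and uniform. The value of $\bar\sigma$, averaged over $\tau$, therefore equals its reference value. Regret lies in $[0,1]$, so Lemma 4 gives average regret at least $\Delta-\delta$. Averaging over the seed and choosing a worst $\tau$ proves part (b). ∎

### A.2 Proof of Theorem 2: Envelope learning

Put $G=(1-\eta)^{-T}$. From (1), $\theta D=D-B+1$ is at least $(\log m)/\eta$ and at least $C/2$. Since $\lambda_{j,t}\le G/(\theta D)$,
$$
2\lambda_{j,t}/\eta\le3G,\qquad C\lambda_{j,t}\le2G. \tag{11}
$$
By induction on $j$, all functions in the algorithm are bounded, and $p_j$ and $q_j$ are bounded away from zero.

At a history $h_t$ with $t\le T$, write
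$$
z_j=\sum_ap_j(h_t,a),\qquad \sigma_j(a)=p_j(h_t,a)/z_j,\qquad \langle\sigma,f\rangle=\sum_a\sigma(a)f(h_t,a).
$$

#### A.2.1 The treatment weights

**Lemma 5.** *We have $z_j\le1$ for $j\le r$. For $j<r$, we have $q_j\le1$, $\Psi_{j+1}\le\Psi_j$, and*
$$
\Psi_j-\langle\sigma_{j+1},W_j\rangle\le\lambda_j\{\log m+B\log(1/z_{j+1})\}. \tag{12}
$$

**Proof.** Initially, $p_0=e^{-\eta\theta D}\le1/m$. Suppose $z_j\le1$. Since $g_j\le1$, we get $q_j\le1$ and $\Psi_{j+1}\le\Psi_j$.

Put $s=(\Psi_j-W_j)/\lambda_j$ and $w=p_jg_j/q_j$. Then $w$ is a probability vector, and $W_j\le U_j$ gives $e^{-s}\le p_j\le1$. By (3) and (5),
$$
\theta\log p_{j+1}=-s+\alpha\log(g_j/q_j)\le-(1-\alpha)s+\alpha\log w\le0.
$$
As $0<\theta<1$, it follows that
$$
\log p_{j+1}\le-(1-\alpha)s+\alpha\log w. \tag{13}
$$
Thus $p_{j+1}\le p_j^{1-\alpha}w^\alpha\le(1-\alpha)p_j+\alpha w$, and $z_{j+1}\le1$.

Let $\mathsf H\le\log m$ be the entropy of $\sigma_{j+1}$. Gibbs' inequality gives $\langle\sigma_{j+1},\log w\rangle\le-\mathsf H$. Averaging (13) under $\sigma_{j+1}$ yields
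$$
\log z_{j+1}-\mathsf H\le-(1-\alpha)\langle\sigma_{j+1},s\rangle-\alpha\mathsf H.
$$
Since $1-\alpha=1/B$, this is $\langle\sigma_{j+1},s\rangle\le\mathsf H+B\log(1/z_{j+1})$, which proves (12). ∎

#### A.2.2 Validity of the upper envelope

Let $g_j^\circ$ be the exact regression of $Y_{j,t}$ on $(H_t,A_t)$. Put $q_j^\circ=\sum_ap_jg_j^\circ$, with terminal value one. Equation (4) gives $g_j^\circ=\eta+(1-\eta)Pq_j^\circ$.

By Lemma 5 and backward induction, $g_j^\circ\in[\eta,1]$, so clipping does not increase the fitting error. Hence $|g_j-g_j^\circ|\le\zeta$ and $|q_j-q_j^\circ|\le\zeta$. We obtain
$$
|g_j-\eta-(1-\eta)Pq_j|\le2\zeta,\qquad
\min(U_j,\,P\Psi_j-\zeta)\le W_j\le P\Psi_j+\zeta. \tag{14}
$$

**Lemma 6.** *For every $h_1$, $\ \Psi_r(h_1)\ge V^*(h_1)-T(1+3rG)\zeta$.*

**Proof.** Put $v_j=(1+3jG)\zeta$. We show by induction that $P\Psi_j\le U_j+v_j$. This holds for $j=0$ by (2) and $R\le1$.

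If it holds for $j$, then (14) gives $P\Psi_j\le W_j+v_j$. Concavity of the logarithm, (14) and $g_j\ge\eta$ give
$$
(1-\eta)P\log q_j\le\log\{\eta+(1-\eta)Pq_j\}\le\log g_j+2\zeta/\eta.
$$
Using $\lambda_{j,t+1}=(1-\eta)\lambda_{j,t}$ and (11), we conclude that
$$
P\Psi_{j+1}=P\Psi_j+\alpha\lambda_{j,t}(1-\eta)P\log q_j\le U_{j+1}+v_j+3G\zeta.
$$
This completes the induction.

Since $p_r\le1$, we have $\Psi_r\ge\max_aU_r\ge\max_aP\Psi_r-v_r$. The terminal value of $\Psi_r$ is $R$, so backward induction proves the lemma. ∎

#### A.2.3 The distance between the envelopes

**Lemma 7.** *At every history $h_t$ with $t\le T$, $\ \Psi_j-D\lambda_j\le L$ for $0\le j\le r$.*

**Proof.** We have $\Psi_1\le\Psi_0=D\lambda_1\le D\lambda_0$ and $L\ge0$. The claim therefore holds at indices $0$ and $1$. Suppose it holds at index $j+1$, where $0\le j\le r-2$.

If $q_{j+1}\le e^{-B}$, then (5) gives $\Psi_{j+2}\le\Psi_{j+1}-(B-1)\lambda_{j+1}$. Also $D\lambda_{j+2}=D\lambda_{j+1}-(B-1)\lambda_{j+1}$. Therefore
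$$
\Psi_{j+2}-D\lambda_{j+2}\le\Psi_{j+1}-D\lambda_{j+1}\le L.
$$

If $q_{j+1}>e^{-B}$, then $Cq_{j+1}>3B$. Since $\theta^2D\ge D-2B$ and $\Psi_j\ge\Psi_{j+2}$,
$$
L\ge L_j\ge\Psi_j-(D-2B)\lambda_j\ge\Psi_{j+2}-D\lambda_{j+2}.
$$
In both cases the claim holds at index $j+2$. ∎

#### A.2.4 Attainability of the lower envelope

**Lemma 8.** *We have $L(H_{T+1})\le R$. At every history $h_t$ with $t\le T$, $\ \langle\hat\sigma,PL\rangle\ge L-5G\zeta$.*

**Proof.** At a terminal history, $L_j=R-\lambda_j(D+B-C)\le R$. Since $R\ge0$, the first claim follows.

The second claim is immediate when $L(h_t)=0$. Otherwise let $j=j^*$, so that $L(h_t)=L_j(h_t)$ and $\hat\sigma=\sigma_{j+1}$ at this history. Abbreviate $\lambda=\lambda_{j,t}$, $q=q_{j+1}(h_t)$ and $z=z_{j+1}$.

Lemma 7 gives $L_j(h_t)\ge\Psi_j(h_t)-D\lambda$. By (6), this means $Cq\ge B$. Since $z\le1$,
$$
Cq/z-Cq\ge B(1/z-1)\ge B\log(1/z). \tag{15}
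$$

Next, (6), (14) and (11) give
$$
\begin{aligned}
PL_j&=P\Psi_j-(1-\eta)\lambda(D+B)+\lambda C(1-\eta)Pq_{j+1}\\
&\ge W_j-(1-\eta)\lambda(D+B)+\lambda C(g_{j+1}-\eta)-5G\zeta.
\end{aligned}
$$
Average under $\sigma_{j+1}$. Use (12), together with the identities $\langle\sigma_{j+1},g_{j+1}\rangle=q/z$ and $\log m+\eta C=\eta D$. Then apply (15):
$$
\begin{aligned}
\langle\hat\sigma,PL_j\rangle
&\ge\Psi_j-\lambda\{D+(1-\eta)B+B\log(1/z)-Cq/z\}-5G\zeta\\
&\ge\Psi_j-\lambda(D+B-Cq)-5G\zeta\\
&=L(h_t)-5G\zeta.
\end{aligned}
$$
Finally, $PL\ge PL_j$. ∎

To prove Theorem 2, apply Lemma 8 at stages $1,\ldots,T$. Then apply Lemma 7, with $D\lambda_{r,1}=G\theta^{r-1}$:
$$
\mathbb E^{\hat\sigma}(R\mid H_1=h_1)\ge L(h_1)-5TG\zeta\ge\Psi_r(h_1)-G\theta^{r-1}-5TG\zeta.
$$
By Lemma 6, the conditional regret is at most
$$
G\theta^{r-1}+T(1+3rG+5G)\zeta\le G(\theta^{r-1}+6rT\zeta),
$$
where we used $G\ge1$ and $r\ge2$. Setting $\zeta=0$ in Lemmas 6–8 gives the chain of inequalities in the theorem. ∎

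### A.3 Proof of Theorem 3: The sharp threshold

**The bounds in (8).** Theorem 1(a) gives $\mathcal R(T,r)\ge(1-m^{-k})^{r+1}$. The right-hand inequality follows from $-\log(1-x)\le2x$ for $0\le x\le1/2$, and from $k\ge T/(r+1)-1$.

For the left-hand inequality, take $B=\kappa+4$ and $\eta=\log m/\{(B-1)C\}$. Then $D=BC$. Since $C\ge\kappa\ge\log m$, we have $\eta\le1/(B-1)$. Theorem 2 with $\zeta=0$ gives
$$
\begin{aligned}
\log\frac1{\mathcal R(T,r)}
&\ge(r-1)(1-\theta)-\frac{T\eta}{1-\eta}\\
&\ge\frac{r-1}{C}\left(\frac{B-1}{B}-\frac{B-4}{B-2}\right)
\ge\frac{r-1}{BC}.
\end{aligned}
$$
It remains to note that $BC=3e^4(\kappa+4)^2e^\kappa\le164(\kappa+4)^2m^{T/(r-1)}$.

**Part (a).** For this $r$ we have $r=T^{1+o(1)}$, $\kappa=O(\log T)$ and $m^{-T/(r\pm1)}=T^{-1/c+o(1)}$. Both sides of (8) are therefore $T^{1-1/c+o(1)}$.

**Part (b).** If $r+1\le T/\log_mT$, then $m^{-k}\le m/T$. Theorem 1(a) gives
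$$
\mathcal R(T,r)\ge1-\frac{m}{\log_mT}\longrightarrow1.
$$
If instead
$$
r=1+\left\lceil\frac{T\log m}{\log T-4\log\log T}\right\rceil,
$$
then $m^{-T/(r-1)}\ge(\log T)^4/T$. The left side of (8) is at least a positive constant times $\log T$, so $\mathcal R(T,r)\to0$. These two values of $r$ bracket the required minimum.

**Part (c).** For large $T$, choose $B$ so that $C=r/(\gamma\log T)$, and again take $\eta=\log m/\{(B-1)C\}$. Then $B\sim\log T$, and
$$
\theta^{r-1}=T^{-\gamma+o(1)},\qquad(1-\eta)^{-T}=T^{\gamma/c+o(1)}.
$$
With $\zeta=T^{-\gamma-2}$, Theorem 2 bounds the regret by $T^{\gamma/c-\gamma+o(1)}=T^{-2+o(1)}$. This is at most $1/T$ for large $T$. ∎
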